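# UNIVERSAL SOLUTIONS TO THE MINIMUM VARIANCE PROBLEM AND ZONOTOPAL DELAUNAY CELLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which discrete sets $\Omega\subset\mathbb R^n$ carry, for each prescribed mean, a single distribution whose covariance is minimal in every unitarily invariant norm. For relatively dense $\Omega$ we show that this happens exactly when all Delaunay cells are zonotopes. The condition is also sufficient for finite $\Omega$, and we compute the optimal covariance. Examples include the vertices of the honeycomb, an orbit of each irreducible affine Weyl group, and the permutations of $(1,\dots,n)$. The only lattices that qualify are rectangular. However, on every lattice, one distribution is within a factor $t$ of optimal in all these norms, except on a fraction of means at most $t^{-t^2/9}$. This holds for all $t$ above an absolute constant, in every dimension, and the order $t^2$ of the exponent is sharp.

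**Key words.** covariance, majorization, Delaunay cell, zonotope, stable lattice

**AMS subject classifications.** 52B12, 52C22, 52C07, 15A60, 90C25

## 1. Introduction.

This paper concerns the following strengthening of the minimum variance problem (MVP) of Strang [15].

**The universal MVP.** *Given a discrete set $\Omega\subset\mathbb R^n$ and a point $\bar x\in\operatorname{conv}(\Omega)$, call a matrix admissible if it is the covariance of a distribution on $\Omega$ with mean $\bar x$. Find such a distribution whose covariance $V^*$ satisfies $\rho(V^*)\le\rho(V)$ for every admissible $V$ and every unitarily invariant norm $\rho$.*

The MVP fixes one norm $\rho$. It arises in moment closure for reaction networks, where the model does not dictate which norm to use. For the trace, the MVP is solved by barycentric coordinates in a Delaunay simplex [15] (see also Rajan [13]). On $\mathbb Z^n$, Strang found that rounding the coordinates independently is optimal for all unitarily invariant norms. He also asked how the solution on a general set varies among the Schatten norms.

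It is natural to ask which property of $\mathbb Z^n$ removes the dependence on the norm. Its product structure is the obvious candidate, but the relevant property turns out to be that the cube is a zonotope.

Our results are as follows. If $\Omega$ is finite or relatively dense and all its Delaunay cells are zonotopes, then a universal solution exists at every mean, with an explicit covariance (see Theorem 2.4). For relatively dense $\Omega$ the converse holds in a strong form: if some cell is not a zonotope, then for each $q>1$ there is a mean at which the trace and the Schatten $q$-norm have no common minimizer (see Theorem 2.5). We then measure the loss incurred by using one distribution for all norms. On a lattice it can be of order $\sqrt n$, but at a random mean it has a dimension-free tail, whose worst-case order we determine (see Theorem 2.7). Section 3 works out examples.

We know of no earlier characterization of this kind, but several ingredients have precedents. Inscribed zonotopes and their projections were studied by Winter [16] and by Manecke and Sanyal [11]. Our chain of subspaces imitates the Harder–Narasimhan filtration [6] and Fujishige's optimal base of a polymatroid [3]. Our loss is a matrix version of approximate majorization [4]. Theorem 2.7 builds on the covering radius estimates of Regev and Stephens-Davidowitz [14] and Dadush [2], which concern the trace at the worst mean. Other recent bounds on rounding error include subgaussian rounding on lattices [9] and a minimax law on the hypersimplex [12]. Here the comparison is with the true optimum at the given mean, in all norms at once.

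## 2. Results.

Throughout, $\Omega$ is either finite, or locally finite and *relatively dense*, meaning that every point of $\mathbb R^n$ is within a fixed distance $R$ of $\Omega$. Distributions have finite support. The admissible matrices at a given mean form a convex set. We write $P_E$ for the orthogonal projection onto a subspace $E$, and $G\ominus E=G\cap E^\perp$.

For $V\succeq0$, the sum of the $k$ largest eigenvalues is

$$\|V\|_{(k)}=\max\{\operatorname{tr}(BV):0\preceq B\preceq I,\ \operatorname{tr}B=k\}.\tag{2.1}$$

By Ky Fan's dominance theorem [7], $\rho(V')\le\rho(V)$ for all unitarily invariant $\rho$ if and only if $\|V'\|_{(k)}\le\|V\|_{(k)}$ for all $k$.

**Delaunay cell.** *For $c\in\mathbb R^n$, the cell $D(c)$ is the convex hull of the points of $\Omega$ nearest to $c$.*

Cells may have any dimension and are not triangulated. They cover $\operatorname{conv}(\Omega)$. For small $w$, the cell $D(c+w)$ is the face of $D(c)$ that maximizes $y\mapsto w\cdot y$. If $\bar x\in D(c)$, the identity $\operatorname{tr}V=\mathbb E|X-c|^2-|\bar x-c|^2$ shows that the trace minimizers are exactly the distributions with mean $\bar x$ on the vertices of $D(c)$. In the relatively dense case their trace is at most $R^2$.

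### 2.1. Inscribed zonotopes.

A zonotope is a translate of a sum of segments $Z=\sum_i[-z_i,z_i]$. A *flat* of $Z$ is a subspace spanned by some of the generators $z_i$. For a flat $E$, put

$$Z_E=\sum_{z_i\in E}[-z_i,z_i],\qquad Z/E=P_{E^\perp}Z.$$

The face of $Z$ maximizing $w\cdot y$ is a translate of $Z_E$, where $E$ is spanned by the generators orthogonal to $w$. Every flat arises in this way.

We call $Z$ *inscribed with radius $r$* if all its vertices have norm $r$. Note that

$$|t+v-c|=|t-v-c|\quad\Longrightarrow\quad(t-c)\perp v.\tag{2.2}$$

Hence a zonotopal Delaunay cell is inscribed about its own center.

The next lemma is essentially known [11], [16]. Appendix A gives a proof.

**Lemma 2.1 (faces and projections).** *Let $Z$ be inscribed with radius $r$ and span $M$, and let $E$ be a flat.*

(a) *$Z_E$ is inscribed with some radius $r_E$, and $Z/E$ is inscribed with radius $(r^2-r_E^2)^{1/2}$. For every vertex $t$ of $Z/E$, the set $t+Z_E$ is a face of $Z$.*

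(b) *The flats of $Z/E$ are the spaces $G\ominus E$ for flats $G\supseteq E$, with squared radii $r_G^2-r_E^2$.*

(c) *A point $x\in M$ belongs to $Z$ if $|P_{M\ominus H}x|^2\le r^2-r_H^2$ for all flats $H$ of codimension one in $M$.*

For $x\in M$ and $m=\dim M\ge1$, define

$$g_x(E)=r_E^2-|P_Ex|^2,\qquad s(x)=g_x(M)/m.$$

Call $x$ *balanced* for $Z$ if $s(x)\ge0$ and $g_x(E)\le s(x)\dim E$ for all flats $E$. By Lemma 2.1(b), for the zonotope $Z/E$ and the projection of $x$, the corresponding function takes the value $g_x(G)-g_x(E)$ at $G\ominus E$.

**Lemma 2.2 (isotropic distributions).** *If $x$ is balanced for an inscribed zonotope $Z$, then some distribution on the vertices of $Z$ has mean $x$ and covariance $s(x)P_M$.*

*Proof.* We use induction on $m$. Let $T\subset M$ be the compact set of balanced points. Let $K$ be the convex hull of the pairs $(v,vv^T)$ over the vertices $v$. We must show that

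$$\Phi(x)=\Big(x,\ xx^T+\frac{r^2-|x|^2}{m}P_M\Big)$$

maps $T$ into $K$.

The map $\Phi$ is harmonic on $M$, since $\Delta(xx^T)=2P_M$ and $\Delta|x|^2=2m$. Apply the maximum principle to each linear inequality defining $K$. It then suffices to treat $x$ on the boundary of $T$ in $M$. At such a point, either $s(x)=0$, or $g_x(E)=s(x)\dim E$ for a flat $E\ne\{0\},M$.

Suppose $s(x)=0$. Each flat $H$ of codimension one satisfies

$$r^2-r_H^2-|P_{M\ominus H}x|^2=g_x(M)-g_x(H)\ge0.$$

Thus $x\in Z$ by Lemma 2.1(c). Since $|x|=r$, the point $x$ is a vertex, and the point mass at $x$ works. This is the only case when $m=1$.

Suppose instead that $g_x(E)=s(x)\dim E$. Then $P_Ex$ is balanced for $Z_E$, with the same value of $s$. For flats $G\supseteq E$ we have

$$g_x(G)-g_x(E)\le s(x)(\dim G-\dim E),$$

with equality at $G=M$. So $P_{M\ominus E}x$ is balanced for $Z/E$, again with the same $s$. Induction gives a random vertex of each of these two zonotopes. Draw them independently and add them. The sum is a vertex of $Z$ by Lemma 2.1(a), and it has mean $x$ and covariance $s(x)P_M$. ∎

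In probabilistic terms, we run Brownian motion until a flat becomes tight, and then continue independently in that flat and its complement. This resembles the walk of Lovett and Meka [10], with quadrics in place of linear walls.

### 2.2. The universal solution.

To compare with distributions on all of $\Omega$, we extend the empty sphere around a cell to an empty cylinder.

**Lemma 2.3 (empty cylinders).** *Suppose all Delaunay cells are zonotopes. Let $F$ be a cell with center $z$, radius $r_F$, and direction space $E$. Then $|P_E(\omega-z)|\ge r_F$ for all $\omega\in\Omega$.*

*Proof.* Take $z=0$. Let $S$ be the set of $c\in E^\perp$ for which some face of $D(c)$ is a translate of $F$. If $F=D(c_0)$, then $c_0\in E^\perp$ by (2.2), so $S$ is nonempty.

The set $S$ is closed, because $D(c')$ is a face of $D(c)$ for all $c'$ near $c$. It is also open in $E^\perp$. Indeed, let $c\in S$, and write $D(c)$ as a translate of a centered zonotope $Y$. Then $E$ is a flat of $Y$ and $Y_E=F$. For small $w\in E^\perp$, the cell $D(c+w)$ is a translate of $Y_G$ for a flat $G\supseteq E$. It therefore has a translate of $Y_E$ as a face. We conclude that $S=E^\perp$.

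Given $\omega\in\Omega$, take $c=P_{E^\perp}\omega$. Some face $t+F$ has all its vertices nearest to $c$. For a vertex $v$ of $F$, (2.2) gives

$$|P_E\omega|=|\omega-c|\ge|t+v-c|\ge|v|=r_F.\qquad∎$$

Now let $Z$ be a zonotopal cell containing $\bar x$. Move its center to the origin, let $M$ be its span, and write $g=g_{\bar x}$. Start from $E_0=\{0\}$. Given $E_{j-1}\neq M$, choose a flat $E_j\supsetneq E_{j-1}$ maximizing

$$s_j=\frac{g(E_j)-g(E_{j-1})}{\dim E_j-\dim E_{j-1}}.\tag{2.3}$$

The process ends at some $E_\ell=M$.

**Theorem 2.4 (universal solution).** *Let $\Omega$ be finite or relatively dense, with all Delaunay cells zonotopes. Then every $\bar x\in\operatorname{conv}(\Omega)$ has a universal solution, and all universal solutions have covariance*

$$V^*=\sum_{j=1}^{\ell}s_jP_{E_j\ominus E_{j-1}}.\tag{2.4}$$

*In particular, for $\bar x\notin\Omega$,*

$$\min_V\|V\|_2=\max_{E\ne\{0\}}\frac{r_E^2-|P_E\bar x|^2}{\dim E},\tag{2.5}$$

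*where $E$ ranges over the flats of $Z$.*

*Proof.* The flat $E_{j+1}$ was a candidate at step $j$, with a ratio that is a weighted average of $s_j$ and $s_{j+1}$. Hence $s_1\ge\dots\ge s_\ell$. The projection of $\bar x$ lies in $Z/E_{\ell-1}$, and so in its circumscribed ball. This says that $s_\ell\ge0$.

By maximality in (2.3), the point $P_{E_j\ominus E_{j-1}}\bar x$ is balanced for $Z_{E_j}/E_{j-1}$, with $s=s_j$. Draw vertices $X_j$ of these zonotopes independently, using Lemma 2.2. By Lemma 2.1(a) and induction, $X_1+\dots+X_j$ is a vertex of $Z_{E_j}$. The full sum therefore lies in $\Omega$, and it has mean $\bar x$ and covariance $V^*$.

Let $V$ be the covariance of any random point $X$ of $\Omega$ with mean $\bar x$. For each flat $E$, the cell $Z$ has a face $t+Z_E$ with $t\perp E$. Lemma 2.3 gives $|P_EX|\ge r_E$, so

$$\|V\|_{(\dim E)}\ge\operatorname{tr}(P_EV)=\mathbb E|P_EX|^2-|P_E\bar x|^2\ge g(E).$$

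At $E=E_j$ the right side equals $\|V^*\|_{(\dim E_j)}$. The sequence $k\mapsto\|V\|_{(k)}$ is concave and nondecreasing. The sequence $k\mapsto\|V^*\|_{(k)}$ is linear between consecutive values of $\dim E_j$, and constant after $\dim M$. Thus $\|V^*\|_{(k)}\le\|V\|_{(k)}$ for all $k$, which proves universality.

The covariance is unique because the Frobenius norm is strictly convex. Equation (2.5) restates $\|V^*\|_2=s_1$. ∎

### 2.3. Necessity of zonotopal cells.

The *slab* of a segment is the open region between the two hyperplanes perpendicular to it at its endpoints.

**Theorem 2.5 (characterization).** *For a locally finite, relatively dense set $\Omega$, the following are equivalent.*

(i) *Every mean has a universal solution.*

(ii) *For some $q\in(1,\infty]$, the trace and the Schatten $q$-norm have a common minimizer at the midpoint of every Delaunay edge.*

(iii) *The slab of every Delaunay edge is disjoint from $\Omega$.*

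(iv) *Every Delaunay cell is a zonotope.*

*Proof.* Theorem 2.4 gives (iv)⇒(i), and (i)⇒(ii) is immediate.

Assume (ii). Translate a given edge to $[-hu,hu]$, with $|u|=1$. At mean zero the only trace minimizer has covariance $h^2uu^T$. Let $V$ be any admissible matrix at this mean. The admissible matrix $(1-\epsilon)h^2uu^T+\epsilon V$ has largest eigenvalue

$$h^2+\epsilon(u^TVu-h^2)+O(\epsilon^2),$$

and its other eigenvalues are $O(\epsilon)$. Since $q>1$, the latter contribute $o(\epsilon)$ to the Schatten norm. Optimality therefore forces

$$u^TVu\ge h^2.\tag{2.6}$$

Let $\varphi(y)$ be the infimum of $\mathbb E(u\cdot X)^2$ over distributions on $\Omega$ with mean $y$. This function is convex. Each $y$ lies in a cell of diameter at most $2R$, so $0\le\varphi(y)\le(|u\cdot y|+2R)^2$. A convex function bounded above on an affine subspace is constant there. Hence $\varphi(y)=f(u\cdot y)$ for a convex function $f$, and $f(\pm h)\le h^2$.

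Suppose some $\omega\in\Omega$ has $\tau=u\cdot\omega\in(-h,h)$. Then $f(\tau)\le\tau^2<h^2$, and convexity gives $f(0)<h^2$. This contradicts (2.6), proving (iii).

Assume (iii). Let $F$ be a two-dimensional cell, with its circumcircle centered at the origin. The slab of each edge of $F$ is symmetric about the origin. Suppose $a$ is a vertex and $-a$ is not. Then $-a$ lies on an open arc between two consecutive vertices $b,c$. If this arc is at most a semicircle, it lies in the slab of $[b,c]$, and by symmetry so does $a$. If it is longer, the complementary open arc lies in the slab and contains a third vertex. Both cases contradict (iii).

So all two-dimensional cells are centrally symmetric. A polytope whose two-dimensional faces are all centrally symmetric is a zonotope [1, Theorem 3.3]. This proves (iv). ∎

### 2.4. Approximate solutions on lattices.

Define the *loss* $\kappa(\bar x)$ as the infimum of all $t\ge1$ for which some admissible $V^*$ satisfies $\rho(V^*)\le t\rho(V)$, for all admissible $V$ and all unitarily invariant $\rho$.

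**Lemma 2.6 (worst-case loss).** *At every mean, $\kappa(\bar x)\le\sqrt n$.*

*Proof.* We may assume $\bar x\notin\Omega$, so the infimum of the Frobenius norm is positive. Choose $V^*$ within a factor $1+\epsilon$ of it. Since $\|V\|_F^2\le\|V\|_2\operatorname{tr}V\le(n/k)\|V\|_{(k)}^2$,

$$\|V^*\|_{(k)}\le\sqrt k\,\|V^*\|_F\le(1+\epsilon)\sqrt k\,\|V\|_F\le(1+\epsilon)\sqrt n\,\|V\|_{(k)}.\qquad∎$$

A lattice is *stable* if it has covolume one and each sublattice has covolume at least one in its span. We use two published facts.

1. *Canonical filtration* [5], [14]. For every full-rank lattice $\Lambda$ there are an orthogonal decomposition $\mathbb R^n=U_1\oplus\dots\oplus U_\ell$ and numbers $\gamma_1>\dots>\gamma_\ell>0$ with the following property. The lattice $\Lambda_j=\Lambda\cap(U_j\oplus\dots\oplus U_\ell)$ spans that subspace, and $P_{U_j}\Lambda_j=\gamma_j\Gamma_j$ with $\Gamma_j$ stable.
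2. *Covering radius.* A stable lattice of rank $d$ has squared covering radius at most $C_0d$, where $C_0$ is absolute. This was deduced from the slicing conjecture in [14, section 6], and that conjecture was proved by Klartag and Lehec [8].

The filtration lets us *round block by block*. Once the components of a lattice point in $U_1,\dots,U_{j-1}$ are fixed, its possible $U_j$-components form a translate of $\gamma_j\Gamma_j$. Draw this component with conditional mean $P_{U_j}\bar x$. It is then uncorrelated with the earlier components, and its covariance is the average of its conditional covariances.

We also need the following consequence of these facts, proved in Appendix B. It is a second-moment counterpart of the rounding results in [9], and we claim no novelty for it.

$$\text{On a stable lattice, every mean has an admissible }V\preceq2C_0I.\tag{2.7}$$

**Theorem 2.7 (loss at a random mean).** *There are absolute constants $t_0$ and $C$ such that the following hold for $t\ge t_0$, with $\Omega=\Lambda$ and $\bar x$ uniform on $\mathbb R^n/\Lambda$.*

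(a) *For every $n$ and every full-rank lattice $\Lambda\subset\mathbb R^n$, we have $\kappa(\bar x)\le t$ outside an event of probability at most $t^{-t^2/9}$.*

(b) *For some lattice of dimension at most $Ct^2$, we have $\kappa(\bar x)>t$ on an event of probability at least $t^{-Ct^2}$.*

*Proof.* (a) By Lemma 2.6 we may assume $n>t^2/4$. Put $m_j=\dim(U_1\oplus\dots\oplus U_j)$, and let $J$ be the first index with $m_J>t^2/4$. Set $W=U_1\oplus\dots\oplus U_{J-1}$ and $\delta=4C_0/t$. Call $\bar x$ *good* if

$$\sum_{i\le j}\gamma_i^{-2}|P_{U_i}(\omega-\bar x)|^2\ge\delta m_j\quad\text{for all }\omega\in\Lambda\text{ and }j\ge J.\tag{2.8}$$

The projection of $\Lambda$ to the first $j$ blocks has covolume $\prod_{i\le j}\gamma_i^{\dim U_i}$, and the projection of $\bar x$ is uniform modulo that lattice. Failure of (2.8) at $j$ places this point in a lattice translate of an ellipsoid. The ratio of the ellipsoid's volume to the covolume is the volume of an $m_j$-dimensional ball of radius $\sqrt{\delta m_j}$, which is at most $(2\pi e\delta)^{m_j/2}$. For large $t_0$, the probability that $\bar x$ is not good is thus at most

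$$\sum_{m>t^2/4}(2\pi e\delta)^{m/2}\le2\Big(\frac{8\pi eC_0}{t}\Big)^{t^2/8}\le t^{-t^2/9}.$$

Fix a good $\bar x$ and an admissible $V$. We first bound $V$ from below. Merge the first $J$ blocks by setting $U'_J=W\oplus U_J$, and put $U'_j=U_j$ for $j>J$. Assign the indices $1,\dots,n$ to these blocks in order, according to their dimensions. For an index $a$ assigned to $U'_j$, define

$$\sigma_a=\gamma_j^2,\qquad v_a=\frac{\operatorname{tr}(P_{U'_j}V)}{\dim U'_j}.$$

Take expectations in (2.8), and use $\gamma_i\ge\gamma_J$ for $i\le J$. This gives $\sum_{a\le k}(v_a/\sigma_a-\delta)\ge0$ for $k=m_J,\dots,m_\ell$. The summands are constant on each block, so the inequality holds for every $k$. The $\sigma_a$ are positive and nonincreasing, so summation by parts gives

$$\delta\sum_{a\le k}\sigma_a\le\sum_{a\le k}v_a\le\|V\|_{(k)}.\tag{2.9}$$

The last step is (2.1), with $B$ a sum of block projections and a fractional multiple of the next one.

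We now construct a distribution that does not depend on $V$. Draw the $W$-component from the lattice $P_W\Lambda$ using Lemma 2.6, and call its covariance $V_W$. The matrix $P_WVP_W$ is admissible for this projected problem, and $\dim W\le t^2/4$. Hence

$$\|V_W\|_{(k)}\le(1+\epsilon)\tfrac t2\|P_WVP_W\|_{(k)}\le(1+\epsilon)\tfrac t2\|V\|_{(k)}.$$

Round the remaining components block by block using (2.7). The total covariance is $V_W\oplus V'$, where $V'\preceq2C_0\sum_{j\ge J}\gamma_j^2P_{U_j}$. By (2.9),

$$\|V'\|_{(k)}\le2C_0\sum_{a\le k}\sigma_a\le\tfrac t2\|V\|_{(k)}.$$

Adding the two bounds and letting $\epsilon\to0$ gives $\kappa(\bar x)\le t$.

(b) Let $d\ge4$ and $b=d^{1/4}$. Consider the lattice

$$\Lambda=(\mathbb Z^d\times2b\mathbb Z)\ \cup\ \big((\mathbb Z+\tfrac12)^d\times(b+2b\mathbb Z)\big),$$

which has covolume $b$. Take $\bar x$ in the box given by $|\bar x_i-\frac12|\le1/d$ for $i\le d$ and $|\bar x_{d+1}|\le1/(8b)$. This box injects into the torus and has probability $(2/d)^d/(4b^2)\ge d^{-d}$.

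Independent rounding to the first part of $\Lambda$ has two norm at most $1/4$. Independent rounding to the second part has trace at most $1+b^2\le2b^2$. Any distribution puts half its mass or more on one of the parts. For the first part this forces trace at least $d/32$. For the second it forces two norm at least $b^2/8$. Therefore

$$\kappa(\bar x)\ge\min\Big\{\frac{d}{64b^2},\frac{b^2}{2}\Big\}=\frac{\sqrt d}{64}.$$

Choose $d=\lfloor(64t)^2\rfloor+1$. ∎

## 3. Special cases.

### 3.1. Integer lattice.

The flats of a cube are coordinate subspaces, so (2.4) is diagonal. All distributions on the vertices of the cube with a given mean have the same marginals. Hence $V^*$ is the covariance of independent rounding, and we recover [15, Corollary 3.3].

That corollary was deduced from the assertion in [15, Lemma 3.2] that independent rounding minimizes each singular value. This assertion is too strong. In the open unit square, the triangle solutions [15, (3.4)] have the same diagonal as independent rounding and a nonzero off-diagonal entry. Their second eigenvalue is therefore strictly smaller. Independent rounding minimizes the partial sums of the eigenvalues, which suffices for the corollary.

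### 3.2. Other lattices.

**Corollary 3.1.** *A lattice has a universal solution at every mean if and only if it has an orthogonal basis.*

*Proof.* With an orthogonal basis, the cells are boxes. Conversely, assume Theorem 2.5(iii), and let $[0,v]$ and $[0,w]$ be Delaunay edges with $v\ne\pm w$. Since $[0,-w]$ is also an edge, we may assume $v\cdot w\ge0$. If $v\cdot w>0$, the two empty slabs give $v\cdot w\ge|v|^2$ and $v\cdot w\ge|w|^2$. Then $|v-w|^2\le0$, which is impossible. So the edge vectors, taken up to sign, are pairwise orthogonal. They generate the lattice because the Delaunay graph is connected. ∎

For example, take the midpoint of a horizontal unit edge in the hexagonal lattice. The trace minimizer has covariance $\operatorname{diag}(1/4,0)$. Put mass $3/8$ on each endpoint and $1/8$ on each of the two opposite vertices instead. The covariance becomes $\frac3{16}I$, which has smaller two norm.

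### 3.3. The honeycomb and reflection groups.

The vertices of the tiling by regular hexagons have those hexagons as Delaunay cells, so Theorem 2.4 applies. Center a hexagon of side one at the origin, and let $u_1,u_2,u_3$ be unit vectors along its edges. For $\bar x$ in the hexagon, the universal covariance has eigenvalues

$$\lambda_1=\max\Big\{\frac{1-|\bar x|^2}{2},\ \frac14-\min_i(u_i\cdot\bar x)^2\Big\},\qquad\lambda_2=1-|\bar x|^2-\lambda_1.$$

It is isotropic on a central region bounded by six hyperbolic arcs.

More generally, let $\Omega$ be the orbit of the incenter of an alcove under an irreducible affine Weyl group. Its Voronoi cells are the alcoves. Each two-dimensional Delaunay cell is the convex hull of a dihedral orbit of a point equidistant from two adjacent mirrors. It is thus a regular polygon with an even number of sides, and all cells are zonotopes. This gives examples that are not products in every dimension $n\ge2$, including the vertices of the tiling by truncated octahedra.

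### 3.4. Random rankings.

**Corollary 3.2.** *Let $n\ge2$. Among random permutations of $(1,\dots,n)$ with a given feasible vector $\bar x$ of expected ranks, one minimizes every unitarily invariant norm of the covariance. Its two norm is*

$$\max_{B\subseteq\{1,\dots,n\},\ |B|\ge2}\Big[\frac{|B|(|B|+1)}{12}-\frac1{|B|-1}\sum_{i\in B}(\bar x_i-\bar x_B)^2\Big],$$

*where $\bar x_B$ is the average of $\bar x_i$ over $B$.*

*Proof.* The permutations lie on a sphere, so the Delaunay cells are the faces of the permutahedron. This is a zonotope with generators $(e_i-e_j)/2$ for $i<j$. Its flats correspond to partitions of $\{1,\dots,n\}$. A block $B$ contributes $|B|-1$ to the dimension of the flat, and it contributes

$$\frac{|B|(|B|^2-1)}{12}-\sum_{i\in B}(\bar x_i-\bar x_B)^2$$

to $g$. The ratio defining $s_1$ is a weighted average over the blocks of size at least two. It is therefore maximized by a partition with only one such block. ∎

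### 3.5. A union of two lattices.

Theorem 2.7(a) does not extend to periodic sets. Let $b$ be a large integer, put $d=b^4$, and take

$$\Omega=\mathbb Z^{d+1}\cup(d^{-1}\mathbb Z^d\times b\mathbb Z).$$

Choose $\bar x$ uniformly in a period. By the law of large numbers, with probability tending to $1/2$ we have both $\operatorname{dist}(\bar x,\mathbb Z^{d+1})^2\ge d/16$ and $\operatorname{dist}(\bar x_{d+1},b\mathbb Z)\ge b/4$. Every distribution then has trace at least $d/32$ or two norm at least $b^2/32$. The second lattice alone achieves trace at most $b^2/2$, and the first achieves two norm at most $1/4$. Hence $\kappa(\bar x)\ge\sqrt d/16$ at these means.

## 4. Discussion.

On a relatively dense set, the existence of universal solutions can be tested on the two-dimensional Delaunay cells alone. When all of them are centrally symmetric, (2.4) gives the sharp lower bound on the covariance in every unitarily invariant norm. On an arbitrary lattice, one distribution serves all these norms at most means, at the cost of a factor independent of the dimension.

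For finite sets our condition is sufficient but not necessary. The vertices of a simplex, for instance, carry only one distribution with each mean. The obstruction in Theorem 2.5 does involve only finitely many points, so it persists in every finite subset containing them. We leave a full characterization of finite sets open. We also do not address how quickly the distribution in Lemma 2.2 can be sampled.

## Appendix A. Proof of Lemma 2.1.

Choose $w\in E^\perp$ that is not orthogonal to any generator outside $E$. The face of $Z$ maximizing $w\cdot y$ is $t+Z_E$, where

$$t=\sum_{z_i\notin E}\operatorname{sign}(w\cdot z_i)\,z_i.$$

For each vertex $v$ of $Z_E$, both $t+v$ and $t-v$ have norm $r$. These $v$ span $E$, so (2.2) gives $t\perp E$ and $|v|^2=r^2-|t|^2$. Moreover, $t=P_{E^\perp}t$ is the vertex of $Z/E$ maximizing $w\cdot y$, and every vertex of $Z/E$ arises from such a $w$. This proves (a).

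The generators of $Z/E$ are the vectors $P_{E^\perp}z_i$, so its flats are as stated. For a flat $G\supseteq E$, we have $P_{E^\perp}z_i\in G\ominus E$ exactly when $z_i\in G$. Thus $(Z/E)_{G\ominus E}=Z_G/E$, and (b) follows by applying (a) to $Z_G$.

Every facet of $Z$ has the form $t+Z_H$, where $H$ has codimension one, $t\in M\ominus H$, and $|t|^2=r^2-r_H^2$. The conditions in (c) are therefore the facet inequalities of $Z$. ∎

## Appendix B. Proof of (2.7).

Let $\Gamma\subset\mathbb R^d$ be stable, and fix a mean $\bar x$. We first show that for each $A\succ0$ some admissible $V$ satisfies

$$\operatorname{tr}(AV)\le C_0\operatorname{tr}A.\tag{B.1}$$

Take the canonical filtration of $\Lambda=A^{1/2}\Gamma$. Let $\tau_1\le\dots\le\tau_d$ list the numbers $\gamma_j^2$ with multiplicities $\dim U_j$. Round $A^{1/2}\bar x$ block by block, using a trace minimizer in each block. By the covering radius bound, the total variance is at most $C_0\sum_i\tau_i$. Mapping back to $\Gamma$ gives an admissible $V$ with $\operatorname{tr}(AV)\le C_0\sum_i\tau_i$.

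Let $a_1\le\dots\le a_d$ be the eigenvalues of $A$. If $k$ is the rank of some $\Lambda_j$, stability of $\Gamma$ gives

$$\tau_1\cdots\tau_k=\operatorname{covol}(\Lambda_j)^2\ge a_1\cdots a_k,$$

with equality at $k=d$. Between consecutive such ranks, starting from zero, the logarithm of the left side is linear in $k$ and that of the right side is convex. So the inequality holds for all $k$. Thus $(\log a_i)$ majorizes $(\log\tau_i)$, and convexity of the exponential gives $\sum_i\tau_i\le\operatorname{tr}A$. This proves (B.1).

Suppose the convex set of admissible matrices is disjoint from the open convex set $\{V:V\prec2C_0I\}$. Separation gives a nonzero $B\succeq0$ with $\operatorname{tr}(BV)\ge2C_0\operatorname{tr}B$ for all admissible $V$. This contradicts (B.1) for $A=B+\epsilon I$ and small $\epsilon>0$. ∎
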